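# When Inclusion–Exclusion Counts Solution Clusters Exactly: A Dichotomy for Boolean Constraints

Claude

*Autonomous unpublished manuscript*

This paper determines the Boolean constraint languages on which the signed partition function $Z_{(-1)}$ of Kroc, Sabharwal, and Selman (2008; 2010) counts solution clusters without error. Two solutions of a constraint satisfaction problem (CSP) are adjacent if they disagree on exactly one variable, and a *cluster* is a connected component of the resulting graph. Kroc et al. proved that $Z_{(-1)}$ is exact on 2-SAT and found it accurate in experiments on many other problems. Our question is: *for which types of constraints is it always exact?*

We show that in the Boolean case the answer is the *safely tight* languages, a class that includes NP-complete problems. For every other Boolean language, formulas with constants realize every combination of a positive cluster count and an integer value of $Z_{(-1)}$. On larger finite domains, when each variable may be given a list of permitted values, we characterize exactness topologically. For graph homomorphism problems with lists we make this characterization explicit.

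A **language** $\Gamma$ is a set of relations on a finite domain $D$. A $\Gamma$-formula is a finite conjunction of constraints $R(v_1,\dots,v_k)$ with $R\in\Gamma$, in which variables may repeat. In a formula *with constants*, the $v_i$ may also be elements of $D$. A **box** is a product $B=Y_1\times\dots\times Y_n$ of non-empty subsets of $D$, and its dimension is $\sum_i(|Y_i|-1)$. For a solution set $S\subseteq D^n$, the expression of Kroc et al. is

$$Z_{(-1)}(S)=\sum_{\text{boxes }B\subseteq S}(-1)^{\dim B}.\qquad(1)$$

Write $N(S)$ for the number of clusters. Then $Z_{(-1)}$ is *exact* on a formula with solution set $S$ if $Z_{(-1)}(S)=N(S)$.

Regard each box in $S$ as a product of simplices. These cells form a complex $X(S)$ whose components correspond to the clusters and whose Euler characteristic is (1). In particular, $Z_{(-1)}$ is exact when every cluster is contractible, and the strongest earlier results take this form.

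Schnider and Weber (2023) showed that $X(S)$ has no homology in positive degrees for 2-SAT, Horn, dual Horn and affine formulas. Meyer and Opršal (2024) and Meyer (2024) obtained contractible components on any finite domain from an idempotent Taylor polymorphism. These sufficient conditions apply only to polynomial-time CSPs. For NP-complete Boolean languages, Schnider and Weber showed that *projections* of solution sets can have arbitrary topology. Projection changes the clusters, so this does not decide exactness. Without projections, their classification covers languages of clauses, and they observed that 1-in-3-SAT does not follow its pattern.

Kroc et al. also proved exactness for 3-COL under a condition on the input graph. For graph homomorphisms from loopless graphs, $X(S)$ is the Hom complex (Babson and Kozlov 2006). For 3-colorings of a connected graph, each component is now known to be a point or a circle up to homotopy (Fujii et al. 2024; see Matsushita 2024 for square-free targets). Our results restrict the language and allow all inputs, so they extend the 2-SAT theorem.

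The class of languages we need comes from the study of connectivity. A **minor** of $\Gamma$ is the relation that a single constraint with constants defines on its distinct variables. A Boolean language is **safely tight** if at least one of the following holds:

- (T1) no minor is $\mathrm{OR}=\{01,10,11\}$;
- (T2) no minor is $\mathrm{NAND}=\{00,01,10\}$;
- (T3) every cluster of every minor is closed under coordinatewise ternary majority.

This is the notion of Gopalan et al. (2009), as corrected by Schwerdtfeger (2014).[^1] For finite $\Gamma$ it is checked by inspecting finitely many minors. For example, 2-clauses together with 1-in-3 constraints satisfy (T3), although satisfiability for this language is NP-complete.

**Theorem 1.** *For every Boolean language $\Gamma$ the following are equivalent.*

- *(a) $Z_{(-1)}$ is exact on all $\Gamma$-formulas without constants.*
- *(b) $Z_{(-1)}$ is exact on all $\Gamma$-formulas with constants.*
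- *(c) Every cluster of every $\Gamma$-formula with constants is contractible.*
- *(d) $\Gamma$ is safely tight.*

**Theorem 2.** *Let $\Gamma$ be a Boolean language that is not safely tight.*

1. *For all integers $c\ge1$ and $z$, some $\Gamma$-formula with constants has $N=c$ and $Z_{(-1)}=z$.*
2. *The error $|N-Z_{(-1)}|$ is unbounded on $\Gamma$-formulas without constants.*
3. *If some minor of $\Gamma$ is a 3-clause, then every finite simplicial complex is homotopy equivalent to the solution complex of a $\Gamma$-formula with constants. Otherwise every cluster of every such formula is aspherical, that is, has a contractible universal cover.*

Since the 2-sphere is not aspherical, the two theorems also classify homotopy-universality, in the sense of Schnider and Weber, for all Boolean languages with constants. It holds exactly when $\Gamma$ is not safely tight and has a 3-clause as a minor.

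Theorem 1 further implies that, under a complexity assumption, no other signed partition function is exact on more Boolean languages. Recall that GapP consists of the differences of two #P functions (Fenner, Fortnow, and Kurtz 1994). It contains every sum of polynomial-time computable integer weights over configurations of polynomial length.

**Corollary.** *Assume $\mathrm{PP}\ne\mathrm{PSPACE}$, and let $\Gamma$ be a finite Boolean language. If some GapP function counts the clusters of all $\Gamma$-formulas with constants, then $Z_{(-1)}$ does too.*

Finally, a *list $\Gamma$-formula* is a $\Gamma$-formula in which each variable $v$ is confined to a non-empty list $L_v\subseteq D$. When $\Gamma$ consists of the edge relation of a graph $H$, these are the instances of list $H$-coloring. A 0/1 matrix is *totally balanced* if no submatrix is the vertex–edge incidence matrix of a cycle of length at least 3.

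**Theorem 3.** *Let $\Gamma$ be a language on any finite domain. Then $Z_{(-1)}$ is exact on all list $\Gamma$-formulas if and only if all their clusters are contractible.*

**Theorem 4.** *Let $H$ be a finite undirected graph, possibly with loops. Then $Z_{(-1)}$ is exact on all instances of list $H$-coloring if and only if the adjacency matrix of $H$ is totally balanced.*

We do not know whether the condition in Theorem 3 is decidable for general finite languages on three or more values.

## Main Intuition Behind the Dichotomy

The argument of Kroc et al. for 2-SAT rules out *fragmentation*, in which fixing a variable breaks a cluster into pieces. Fragmentation by itself, however, causes no error. The Horn formula $(\neg z\vee y)\wedge(\neg x\vee\neg y\vee z)$ has as its solutions the path $100,000,010,011,111$. Fixing $x=1$ leaves only the two ends, yet $Z_{(-1)}=5-4=1$.

What matters is how the fragments fit together. Draw a vertex for each fragment at $x=0$ and at $x=1$, and an edge for each connected set of places where $x$ can flip. If all these pieces are contractible, inclusion–exclusion counts the vertices minus the edges of this graph. That gives the number of clusters precisely when the graph is a forest.

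In a safely tight language, the values can be ordered so that downward moves never obstruct one another. Each cluster then shrinks to its lowest point. In any other Boolean language, OR and NAND give us all 2-clauses, and with these we can cut a path like the one above out of a minor that violates (T3). Copies of this path let us punch holes in a grid, and each hole lowers $Z_{(-1)}$ by one.

This construction begins as the hardness proof of Gopalan et al. does, but their gadgets only have to preserve connectivity, and they go on to express all 3-clauses. Ours preserve homotopy type, and then that last step can be impossible. For instance, the single relation $(x\vee y\vee z)\wedge(\neg y\vee\neg z)$ is not safely tight, but all its clusters are aspherical by Theorem 2(3). We therefore work with 3-clauses in which two of the literals exclude each other.

## Exactness on Safely Tight Languages

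Give the domain of each variable a linear order, which may differ between variables. Call $S\subseteq D^n$ **corner-closed** if the following holds: whenever $s\in S$, and $s',s''\in S$ arise from $s$ by lowering coordinates $i$ and $j\neq i$ respectively, the tuple with both changes made is in $S$.

Gopalan et al. (2009) used this property to find a unique local minimum in each cluster, and Kimura (2025) studies a form of it on larger domains. We combine it with a standard matching argument from discrete Morse theory (Forman 1998).

**Lemma 1.** *Every cluster of a corner-closed set $S$ is contractible.*

*Proof.* For $s\in S$, let $A_i(s)$ be the set of values $a\le s_i$ such that changing $s_i$ to $a$ gives a member of $S$. We claim that $\prod_iA_i(s)\subseteq S$. Take $t$ in this product and induct on the number of coordinates in which it differs from $s$. If there is at most one, the claim holds by definition. Otherwise pick two of them. Restoring either or both to their values in $s$ gives three members of $S$, so $t\in S$ by corner-closure.

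Hence the boxes of $S$ with largest element $s$ are exactly the products $\prod_iY_i$ with $s_i\in Y_i\subseteq A_i(s)$.

Process the elements $s\in S$ in decreasing order along a linear extension of the coordinatewise order. If every $A_i(s)$ is a singleton, keep the vertex $s$. Otherwise fix $i$ and $a\in A_i(s)\setminus\{s_i\}$. Pair each box $B$ that has largest element $s$ and $a\notin Y_i$ with the box $B^+$ obtained by adding $a$ to $Y_i$. Delete these pairs in order of decreasing dimension.

When $B$ is reached, every box containing it whose largest element is above $s$ has been deleted. So has every pair $(B',B'^+)$ with $B'\supsetneq B$. Thus $B^+$ is the only remaining cell that properly contains $B$, and the deletion is an elementary collapse. In the end only isolated vertices remain, so each component has collapsed to a point. ∎

*Proof of (d)⇒(c)⇒(b)⇒(a) in Theorem 1.* Let $S$ be the solution set of a formula with constants. Let $s,s',s''$ be as in the definition of corner-closure, and let $t$ be the doubly lowered tuple.

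Under (T1), use the order $0<1$. A constraint violated by $t$ must involve both lowered variables. Substituting the values of $s$ for its other variables would give the minor OR. So $S$ is corner-closed. Under (T2), use the opposite order.

Under (T3), fix a cluster $C$ and a point $b\in C$, and let $b_i$ be the lower value of variable $i$. For $s,s',s''\in C$ we then have $t=\mathrm{maj}(b,s',s'')$. The restrictions of $b,s',s''$ to the variables of any one constraint lie in a single cluster of the corresponding minor, so $t$ satisfies that constraint. Thus $t\in S$, and $t\in C$ because it is adjacent to $s'$. So $C$ is corner-closed.

In each case Lemma 1 gives (c). A contractible complex has Euler characteristic 1, which gives (b), and (a) is a special case of (b). ∎

## Gadgets That Preserve Homotopy Type

In this section and the next, $\Gamma$ is Boolean and not safely tight. The literals of a clause always belong to distinct variables. A literal *holds on* a box if it is true at every point of the box. A box lies inside a clause if and only if one of the clause's literals holds on it.

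Let $T\subseteq\{0,1\}^n$ and $S\subseteq\{0,1\}^{n+m}$, and call the last $m$ variables auxiliary. The *fiber* of $S$ over a box $B\subseteq\{0,1\}^n$ is

$$S_B=\{u\in\{0,1\}^m: B\times\{u\}\subseteq S\}.$$

We say that $S$ **simulates** $T$ if $S_B$ is empty for every box $B\not\subseteq T$, and $X(S_B)$ is non-empty and contractible for every box $B\subseteq T$. This strengthens the structural expressibility of Gopalan et al. (2009). Schnider and Weber (2023) used contractible fibers in the same way to split long clauses.

Call $T$ **available** if the solution set of some $\Gamma$-formula with constants simulates it. Every minor is available, with $m=0$.

**Lemma 2.**

1. *If $S$ simulates $T$, then $X(S)$ and $X(T)$ are homotopy equivalent. In particular they have the same $N$ and $Z_{(-1)}$.*
2. *A relation simulated by an available relation is available.*
3. *A conjunction of available relations, each applied to constants and pairwise distinct variables, is available.*

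*Proof.* (1) We use the fiber lemma of Quillen (1978): an order-preserving map $p:P\to Q$ of finite posets is a homotopy equivalence if $p^{-1}(Q_{\ge q})$ is contractible for all $q\in Q$.

Take $P$ and $Q$ to be the posets of boxes of $S$ and $T$. Their order complexes subdivide $X(S)$ and $X(T)$. Put $p(B\times B')=B$, which lies in $T$ because $S_B\supseteq B'$ is non-empty. On $p^{-1}(Q_{\ge B})$, the map $B_1\times B'\mapsto B\times B'$ is an order-preserving retraction lying below the identity, so it is a homotopy equivalence onto its image. That image is the poset of boxes of $S_B$, which is contractible.

(2) Suppose $U$ simulates $S$ and $S$ simulates $T$. We have $(U_B)_{B'}=U_{B\times B'}$, and $B'\subseteq S_B$ if and only if $B\times B'\subseteq S$. So $U_B$ simulates $S_B$ for every box $B$. By (1), $U$ simulates $T$.

(3) Replace each relation by a formula that simulates it, using disjoint sets of auxiliary variables. No variable is repeated within a relation, so a box $B$ induces a box on the arguments of each relation. The fiber over $B$ is the product of the fibers over these boxes. ∎

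Availability is closed under the following **resolution** step. Suppose the clauses $C_1\vee\ell$ and $C_2\vee\neg\ell$ are available, where $C_1$ and $C_2$ share no variable. Take their conjunction and treat the variable of $\ell$ as auxiliary. The fiber over $B$ permits $\ell$ to be false exactly when $B\subseteq C_1$, and true exactly when $B\subseteq C_2$. It is therefore a point or a segment if $B\subseteq C_1\vee C_2$, and empty otherwise. So $C_1\vee C_2$ is available.

Since OR and NAND are minors of $\Gamma$, resolution shows that *all 2-clauses are available*.

We next use the failure of (T3). Write $p^w$ for the tuple $p$ with coordinate $w$ flipped. A path is *direct* if it flips no coordinate twice. A **pinch** in a relation $R$ is a direct path $p_0,\dots,p_m$ in $R$ with $m\ge2$, together with a coordinate $w$ that the path does not flip, such that

$$p_j^w\in R\iff j\in\{0,m\}.$$

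The following lemma is a variant of the convexity characterizations of median graphs (Mulder 1978).

**Lemma 3.** *If $R$ has no pinch, then each of its clusters is closed under majority.*

*Proof.* The absence of pinches gives the following property.

> (∗) If a direct path in $R$ does not flip $w$, and flipping $w$ at either end gives a member of $R$, then flipping $w$ at any of its points gives a member of $R$.

Indeed, a maximal run of points where this fails, together with the point on each side of the run, would be a pinch.

Consider a walk in $R$ that flips some coordinate twice. Choose two flips of the same coordinate $w$ that are as close together as possible, over all coordinates. The portion of the walk between them satisfies the hypothesis of (∗). Flipping $w$ along that portion gives a walk with the same ends that is two steps shorter. Hence all shortest paths are direct.

Now let $b,u,v$ lie in one cluster. We show that $\mathrm{maj}(b,u,v)$ lies in this cluster, by induction on the size of $W=\{i:u_i=v_i\ne b_i\}$. If $W$ is empty, the majority is $b$.

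Otherwise concatenate direct paths from $u$ to $b$ and from $b$ to $v$. The coordinates flipped twice are exactly those in $W$, each once before $b$ and once after. Choose $w\in W$ whose two flips are closest. The portion between them contains $b$, so $b^w\in R$ by (∗). Replacing $b$ by its neighbor $b^w$ leaves the majority unchanged and removes $w$ from $W$. ∎

**Lemma 4.** *For all literals $a,b,c$ on distinct variables, the following guarded clause is available:*

$$G(a;b,c)=(a\vee b\vee c)\wedge(\neg b\vee\neg c).$$

*Proof.* Since (T3) fails, Lemma 3 gives a minor $R$ with a pinch $p_0,\dots,p_m$, $w$. Fix every coordinate other than $w$ and the $m$ flipped ones to its value on the path. Let $y_j$ be the literal that becomes true at step $j$, and let $\alpha$ be the literal on $w$ that is true along the path.

Add the clauses $y_{j+1}\to y_j$ for $1\le j<m$. A solution is now described by the truth value of $\alpha$ and the number $j$ of true $y$'s. By the definition of a pinch, the solutions are

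$$(\neg\alpha,0),\ (\alpha,0),\ (\alpha,1),\ \dots,\ (\alpha,m),\ (\neg\alpha,m).\qquad(2)$$

As $m\ge2$, they form an induced path in the hypercube.

Treat all these variables as auxiliary, and add the 2-clauses

$$\alpha\to a,\qquad \neg y_1\to b,\qquad y_m\to c,\qquad \neg b\vee\neg c.$$

The resulting relation is available by Lemma 2(3). By Lemma 2(2), it suffices to check that it simulates $G$.

Let $B$ be a box on the variables of $a,b,c$. If $B\not\subseteq(\neg b\vee\neg c)$, the fiber is empty, as required. Otherwise at most one of $b,c$ holds on $B$, and $B\subseteq G$ if and only if one of $a,b,c$ holds on $B$. The fiber is obtained from (2) by deleting

- the points where $\alpha$ is true, unless $a$ holds on $B$;
- the points with $j=0$, unless $b$ holds on $B$;
- the points with $j=m$, unless $c$ holds on $B$.

If $a$ holds, the fiber is a subpath containing $(\alpha,1)$. If $a$ does not hold but one of $b,c$ does, the fiber is a single end of (2). If none of the three holds, it is empty. ∎

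## Failure on All Other Boolean Languages

*Proof of Theorem 2(1).* A *counter* $t\in\{0,\dots,L\}$ consists of variables $t_1,\dots,t_L$ with the clauses $t_{i+1}\to t_i$. Its value is the number of true variables, and its solutions form a path. For $0<i<L$, the condition $t\ne i$ is the 2-clause $\neg t_i\vee t_{i+1}$. The guard in $G(a;\neg t_i,t_{i+1})$ is one of the counter's own clauses. On a counter, this guarded clause therefore says just "$a$ or $t\ne i$".

For $h\ge0$, take counters $t\in\{0,\dots,2h\}$ and $t'\in\{0,1,2\}$. Let $A_h$ be the grid of their joint values, with the points $(i,1)$ removed for all odd $i$. Every square of the grid loses a corner, so $X(A_h)$ is a subdivided ladder with $h+1$ rungs. It is connected and has $Z_{(-1)}=1-h$.

To see that $A_h$ is available, add to the two counters, for each odd $i$, an auxiliary variable $u_i$ and the constraints

$$G(u_i;\neg t_i,t_{i+1})\wedge G(\neg u_i;\neg t'_1,t'_2).$$

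Over a box of the grid, $u_i=0$ is permitted exactly when $t\ne i$ throughout the box, and $u_i=1$ exactly when $t'\ne1$ throughout. Since a box is a product, at least one value is permitted if and only if the box avoids $(i,1)$. The fiber is thus a cube over each box of $A_h$, and is empty over all other boxes.

Now take $A_h\times A_k$ and a further counter $r\in\{0,\dots,2c-2\}$. If $c>1$, forbid the odd values of $r$ by 2-clauses, and add $\neg r_1\vee\neg v$ for every variable $v$ of $A_h\times A_k$. The resulting available relation consists of a copy of $A_h\times A_k$ at $r=0$ and one isolated point at each of $r=2,4,\dots,2c-2$. Since (1) is multiplicative over products,

$$N=c,\qquad Z_{(-1)}=(1-h)(1-k)+c-1.$$

Put $e=z-c+1$. Choose $(h,k)=(1-e,0)$ if $e\le1$, and $(h,k)=(e+1,2)$ otherwise. Then $Z_{(-1)}=z$, and Lemma 2(1) completes the proof. ∎

*Proof of Theorem 2(2).* We use the customary replacement of constants by variables. The difficulty is that the extra solutions it creates might cancel the error.

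By passing to a sublanguage, we may assume that $\Gamma$ is finite and its relations are non-empty. Put $E=N-Z_{(-1)}$, which is additive over clusters. By part 1, there are formulas $F$ with constants for which $|E(F)|$ is arbitrarily large.

Form $F'$ from $F$ by replacing the constants $0,1$ with new variables $x_0,x_1$, and adding the constraint $R(x_{d_1},\dots,x_{d_k})$ for every $R\in\Gamma$ and every tuple $(d_1,\dots,d_k)\in R$. Let $S_{ab}$ be the set of solutions of $F'$ with $(x_0,x_1)=(a,b)$.

The set $S_{01}$ is a copy of the solution set of $F$. If $S_{10}$ is non-empty, the added constraints show that every relation of $\Gamma$ is closed under flipping all coordinates. This flip then maps $S_{01}$ onto $S_{10}$. Whether or not $S_{10}$ is empty,

$$E(S_{01})+E(S_{10})\in\{E(F),\,2E(F)\}.\qquad(3)$$

If $S_{00}$ and $S_{11}$ are both empty, the left side of (3) equals $E(F')$, and we are done.

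Otherwise all relations contain the all-0 tuple, or all contain the all-1 tuple. We claim that equality can then be expressed without constants. By the symmetry between 0 and 1, assume that all relations contain the all-0 tuple. Write the minor OR as $\mathrm{OR}(u,v)=R[u,v,0,1]$, where the four entries fill four groups of argument positions of some $R\in\Gamma$.

- If all relations also contain the all-1 tuple, put $I(u,v)=R[u,u,u,v]$.
- If not, some constraint $R'(o,\dots,o)$ forces a new variable $o$ to be 0. Add it, which changes neither $N$ nor $Z_{(-1)}$, and put $I(u,v)=R[u,u,o,v]$.

In both cases $I$ accepts $00$ and $11$ and rejects $01$. So $I(u,v)\wedge I(v,u)$ expresses $u=v$.

Let $F_1=F'\wedge(x_0=x_0')\wedge(x_1=x_1')$, with new variables $x_0',x_1'$. Adjacent solutions of $F_1$ agree on $x_0$ and $x_1$, so $E(F_1)=\sum_{a,b}E(S_{ab})$. For $F_2=F_1\wedge(x_0=x_1)$ we likewise have $E(F_2)=E(S_{00})+E(S_{11})$. By (3), one of the constant-free formulas $F_1,F_2$ has error at least $|E(F)|/2$ in absolute value. ∎

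This also proves (a)⇒(d), and so completes the proof of Theorem 1.

*Proof of Theorem 2(3).* Suppose some minor is a 3-clause. Resolution with a 2-clause changes the sign of any chosen literal, and resolution with a 3-clause lengthens a clause by one. So all clauses are available, and by Lemma 2(3) so is every $T\subseteq\{0,1\}^n$. Every finite simplicial complex is homeomorphic to some $X(T)$ (Schnider and Weber 2023, Lemma 2.1). Now apply Lemma 2(1).

Suppose instead that no minor is a 3-clause, and let $S$ be a solution set. By Gromov's link criterion and the Cartan–Hadamard theorem, a finite connected cube complex is aspherical if all its vertex links are flag complexes (Bridson and Haefliger 1999, Chapters II.4 and II.5). Here *flag* means that there is no minimal non-face with three or more vertices.

The faces of the link of $s\in S$ are the sets $J$ of coordinates such that flipping any subset of $J$ in $s$ gives a solution. Suppose $J$ is a minimal non-face with $|J|\ge3$. Flipping all of $J$ gives a non-solution $t$, while flipping any proper subset gives a solution. A constraint violated by $t$ must therefore involve every variable in $J$. Keep three of these variables, and substitute the values of $t$ for all others. The resulting minor rejects exactly one of its eight assignments, so it is a 3-clause. This contradiction shows that all links are flag. ∎

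*Proof of the Corollary.* If $Z_{(-1)}$ is not exact, then $\Gamma$ is not safely tight by Theorem 1. For finite languages that are not safely tight, it is PSPACE-complete to decide whether a formula with constants has at most one cluster (Gopalan et al. 2009; Schwerdtfeger 2014, Theorem 13). If $N$ were in GapP, the complementary question "is $N-1>0$?" would be in PP. This would give $\mathrm{PP}=\mathrm{PSPACE}$. ∎

## Larger Domains with Lists

The proof of Theorem 3 is a topological form of the recursive splitting used by Kroc et al.

*Proof of Theorem 3.* Contractibility implies exactness, as before. For the converse, assume exactness on all list $\Gamma$-formulas and induct on $\sum_v(|L_v|-1)$. If this sum is zero, there is at most one solution.

Otherwise let $S$ be the solution set, and choose a variable $x$ with $|L_x|\ge2$ and a value $a\in L_x$. Consider the solution sets of three list formulas:

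- $S_1$, where $x$ has the list $\{a\}$;
- $S_2$, where $x$ has the list $L_x\setminus\{a\}$;
- $S_{12}$, where $x$ has the list $L_x\setminus\{a\}$, and each constraint on $x$ is also imposed with $x$ replaced by one new variable whose list is $\{a\}$.

Ignoring the new variable, $S_{12}$ consists of the members of $S_2$ that remain solutions when $x$ is changed to $a$. By induction, all three sets have contractible clusters.

Let $\lambda$ be the barycentric weight of $a$ in the $x$-coordinate of a point of $X(S)$. The level $\lambda=1$ is $X(S_1)$, the level $\lambda=0$ is $X(S_2)$, and the part between them is $X(S_{12})\times(0,1)$. So $X(S)$ is the double mapping cylinder of

$$X(S_1)\longleftarrow X(S_{12})\longrightarrow X(S_2),$$

where the left map sets $x$ to $a$ and the right map is the inclusion.

Each of these three spaces maps to its set of components by a homotopy equivalence, and these maps commute with the arrows. By the homotopy invariance of double mapping cylinders, $X(S)$ is homotopy equivalent to a finite multigraph. Its vertices are the clusters of $S_1$ and $S_2$, and its edges are the clusters of $S_{12}$.

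Exactness on $S$ says that the number of vertices minus the number of edges equals the number of components. The multigraph is therefore a forest, and every cluster of $S$ is contractible. ∎

*Proof of Theorem 4.* Suppose the adjacency matrix is totally balanced. By Theorem 1 of Hell et al. (2019), the vertices of $H$ have an ordering $v_1,\dots,v_q$ such that, for $i<j$ and $k<l$,

$$v_iv_k,\ v_iv_l,\ v_jv_k\in E(H)\ \Longrightarrow\ v_jv_l\in E(H).$$

This says that the edge relation is corner-closed for the reverse ordering. Lists and loops of the input graph are unary constraints, and a constraint violated by a doubly lowered tuple must involve both lowered variables. So every solution set is corner-closed, and Lemma 1 gives exactness.

Conversely, suppose the rows in a set $A$ and the columns in a set $B$ form the incidence matrix of a cycle of length $k\ge3$. Take a single edge whose ends have the lists $A$ and $B$. Its solutions are the $2k$ ones of this submatrix. Each row and each column contains two of them, and there is no $2\times2$ block of ones. The solution complex is therefore a cycle of length $2k$, with $N=1$ and $Z_{(-1)}=0$. ∎

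[^1]: Schwerdtfeger states (T3) only for minors formed without constants. The two forms agree, because closure under majority passes to subrelations obtained by fixing coordinates and to their clusters (Gopalan et al. 2009).
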